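# A martingale argument for characterizing the functional Hill process strong law and its exact rate in the Weibull domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the centred and self-normalized functional Hill process in the Weibull domain of attraction. Fall, Lo, Adekpedjou and Ndiaye stated a sufficient condition for its convergence in distribution in the pure power model. In that model, and for arbitrary nondecreasing weights, we give necessary and sufficient conditions for convergence in distribution and for almost sure convergence. Under a doubling condition we prove an exact law of the iterated logarithm. For weights $j^\tau$ and extreme value index $-\gamma$, this law changes at $\tau+\gamma=1/2$. Below that value, $(\log\log n)^{\tau+\gamma}$ replaces the usual square root, and the upper and lower constants solve variational problems. The results extend to the Weibull domain under an explicit bias condition.

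***Keywords:*** Martingale; Functional Hill process; Law of the iterated logarithm; Extreme value theory

## 1 Introduction

Let $X_1,X_2,\dots$ be positive, independent and identically distributed (iid) random variables with distribution function $F$. The variables $Y_i=\log X_i$ have distribution function $G$ and order statistics $Y_{1,n}\le\dots\le Y_{n,n}$. A *weight* is a nondecreasing function $f\not\equiv0$ on the nonnegative integers with $f(0)=0$. We put $\Delta f(j)=f(j)-f(j-1)$. For $1\le k=k(n)<n$, the functional Hill process is
$$T_n(f)=\sum_{j=1}^{k}f(j)\,(Y_{n-j+1,n}-Y_{n-j,n}).\tag{1}$$

For $f(j)=j$, the ratio $T_n(f)/k$ is Hill's estimator. Diop and Lo (2009) proved asymptotic normality for $f_\tau(j)=j^\tau$ with $\tau>1/2$. Dème et al. (2012) and Lo and Dème (2012) treated smaller $\tau$ and other weights in the Fréchet and Gumbel domains. The kernel estimators of Csörgő et al. (1985) and the extreme sums of Csörgő et al. (1991) are close relatives.

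The function $F$ is in the Weibull domain with index $-\gamma<0$ when $G$ has a finite upper endpoint $y_0$ and $Q(u)=y_0-G^{-1}(1-u)$ varies regularly at zero with index $\gamma$. The *pure model* is
$$Q(u)=u^\gamma,\qquad 0<u<1.\tag{2}$$
With $s_{j,k}=\prod_{h=j}^k(1+\gamma/h)^{-1}$, define
$$W_n^*=A_k-\frac{T_n(f)}{y_0-Y_{n-k,n}},\qquad A_k=f(k)-\sum_{j=1}^k\Delta f(j)s_{j,k}.\tag{3}$$
Up to an index shift explained in Section 5, this is the statistic of Fall et al. (2013). Their main result (Theorem 2 there) states that, under (2) and
$$\limsup_{k\to\infty}k^{-\gamma}\sum_{j<k}\Delta f(j)j^{\gamma-1/2}<\infty,\tag{K1}$$
$W_n^*$ converges in distribution to an integrable variable. It is applied to $f_\tau$ with $0<\tau\le1/2$.

We improve that theorem as follows, under mild regularity of $k(n)$. Throughout, $L_n=\log\log n$.

(1) For an arbitrary weight, $W_n^*$ converges in distribution if and only if $f(j)/\sqrt j$ has a finite limit (Theorem 2). This corrects (K1), which is not sufficient. For $f_\tau$ with $\tau<1/2$ the limit of $W_n^*$ is zero, so the earlier theorem is then a weak law of large numbers.

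(2) For an arbitrary weight, we give a necessary and sufficient condition for the convergence to be almost sure (Theorem 3).

(3) For a class containing all concave weights and all regularly varying weights of positive index, we find the exact almost sure rate (Theorem 4). No minimal growth rate is imposed on $k(n)$.

(4) For $f_\tau$, $\beta=\tau+\gamma$ and $k/L_n\to\infty$, this rate is $k^\tau(L_n/k)^{\min(\beta,1/2)}$, with an extra factor $\sqrt{\log(k/L_n)}$ when $\beta=1/2$. We identify the upper and lower constants in all cases (Corollary 3).

The closest strong limit theorems are the following. Deheuvels et al. (1988) characterized strong consistency of Hill's estimator for Pareto-type tails, where $k/L_n\to\infty$ is the decisive condition. Haeusler and Mason (1987) proved a law of the iterated logarithm for sums of extremes, and Necir (2006) proved one for kernel estimators. Einmahl and Mason (1988) and Einmahl (1992) studied weighted quantile and tail empirical processes. Our case $\beta>1/2$ is a Gaussian law of the kind found in these works. The entropy ball that appears for $\beta<1/2$ is the half-line version of the one in the nonstandard functional laws of Deheuvels and Mason (1990), which concern $k$ of order $L_n$. We know of no earlier form of Theorems 3 and 4, or of the laws for $\beta\le1/2$.

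Section 2 develops the tools, and Section 3 contains the main theorems. Section 4 treats general distributions, power weights and tests. A discussion and a technical appendix follow.

## 2 A martingale tool

The letters $c,C$ denote positive constants depending only on $\gamma$, and $\asymp$ denotes a two-sided bound with such constants. Let $E_1,E_2,\dots$ be iid unit exponential variables, and set
$$S_{j,k}=\exp\Big(-\gamma\sum_{h=j}^kE_h/h\Big),\qquad W_k=\sum_{j=1}^k\Delta f(j)(S_{j,k}-s_{j,k}).\tag{4}$$
Then $\mathbb ES_{j,k}=s_{j,k}$. By independence, with $s_{k+1,k}=1$,
$$\mathbb E(W_k\mid E_1,\dots,E_p)=s_{p+1,k}W_p,\qquad p\le k,\tag{5}$$
so $W_k/s_{1,k}$ is a martingale.

Let $U_1,U_2,\dots$ be iid uniform on $(0,1)$, with order statistics $U_{j,n}$, and put
$$W_{k,n}=\sum_{j=1}^k\Delta f(j)\big((U_{j,n}/U_{k+1,n})^\gamma-s_{j,k}\big),\qquad k<n.$$
By Malmquist's representation (Shorack and Wellner (1986), p. 336), the vector $((U_{j,n}/U_{k+1,n})^\gamma)_{j\le k}$ has the law of $(S_{j,k})_{j\le k}$. Hence each $W_{k,n}$ has the law of $W_k$.

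The weight enters through
$$a_j=j^\gamma\Delta f(j),\qquad B_h=\sum_{j\le h}a_j,\qquad \Sigma_{p,k}=\sum_{h=p}^k\frac{B_h^2}{h^2},\qquad t_k=k^{-\gamma}\Sigma_{1,4k}^{1/2}.$$
Since $B_h$ is nondecreasing,
$$B_h^2\le4h\,\Sigma_{h,2h}.\tag{6}$$
For integers $1\le p\le k$, define
$$r_k(p)=k^{-\gamma}\Big(f(p)p^\gamma+\sqrt{p\,\Sigma_{p,k}}+\frac{pB_k}{k}\Big).\tag{7}$$
For real $x\ge1$, put $r_k(x)=r_k(\min(\lceil x\rceil,k))$.

We only consider $k$ with $f(k)>0$. The law of $W_k$ then has no atoms and its support is an interval. We may therefore define the critical points $q_k^\pm(x)$ by
$$\mathbb P\big(\pm W_k>q_k^\pm(x)\big)=e^{-x},\qquad\text{and put } q_k(x)=\max\big(q_k^+(x),q_k^-(x)\big).$$

**Theorem 1.** *For every weight, every $k$ and every real $p\ge1$,*
$$\|W_k\|_p\asymp r_k(p)\qquad\text{and}\qquad\|W_k\|_{2p}\le C\|W_k\|_p .$$

**Corollary 1.** *(a) There is $x_0=x_0(\gamma)$ such that $q_k(x)\asymp r_k(x)$ for $x\ge x_0$.*

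*(b) If $0<\varepsilon<1/2$ and $x\ge1/\varepsilon$, then $q_k^\pm(x)-q_k^\pm((1-\varepsilon)x)\le C\varepsilon\,r_k(x)$.*

The next result controls the dependence on $n$. Let $W_{k,n}^{(m)}$ be the statistic $W_{k,n-m}$ computed from $U_{m+1},\dots,U_n$.

**Proposition 1.** *Let $0<\varepsilon<1$. There is $x_1=x_1(\gamma,\varepsilon)$ such that the following hold for every weight and every $x\ge x_1$.*

*(a) For all positive integers $K,N$ and each sign,*
$$\mathbb P\Big(\pm W_{k,n}>q_k^\pm(x)+\varepsilon t_k\text{ for some }(k,n)\in[K,2K)\times[N,2N),\ k\le n/2\Big)\le e^{-(1-\varepsilon)x}.$$

*(b) If $k\le n/2$ and $0\le m\le ne^{-3x}$, then $\mathbb P\big(|W_{k,n}-W^{(m)}_{k,n}|>\varepsilon t_k\big)\le3e^{-2x}$.*

**Proof of Theorem 1:** After symmetrization, the estimate of Gluskin and Kwapień (1995) gives, for real $b_h$ and $p\ge1$,
$$\Big\|\sum b_h(1-E_h)\Big\|_p\asymp\Big(p\sum b_h^2\Big)^{1/2}+p\max|b_h|.\tag{8}$$
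First let $p\le k$ be an integer. Write
$$\rho=k^\gamma r_k(p),\qquad N=\|k^\gamma W_k\|_p,\qquad\Sigma=\Sigma_{p,k},\qquad\mu=\max_{p\le h\le k}pB_h/h .$$
We have $B_p\le\mu\le2\rho$. For the second inequality, use (6) if $2h\le k$, and $B_h/h\le2B_k/k$ otherwise.

With $Z_{j,k}=\sum_{h=j}^k(1-E_h)/h$, put
$$\Lambda_{p,k}=\gamma\sum_{p<j\le k}a_jZ_{j,k}=\gamma\sum_{p<h\le k}\frac{B_h-B_p}{h}(1-E_h).\tag{9}$$
Lemma 1 in the Appendix and Minkowski's inequality give
$$\|k^\gamma W_k-\Lambda_{p,k}\|_p\le C\Big(f(p)p^\gamma+p\sum_{p<j\le k}a_j/j\Big).$$
By partial summation, the last sum is at most $B_k/k+\sum_{p<h<k}B_h/h^2$. Let $M\ge1$ be an integer. Use $pB_h/h\le\mu$ for $h\le Mp$, and the Cauchy–Schwarz inequality for $h>Mp$. This yields
$$\|k^\gamma W_k-\Lambda_{p,k}\|_p\le C\Big(f(p)p^\gamma+(1+\log M)\mu+\sqrt{p\Sigma/M}\Big).\tag{10}$$
Taking $M=1$ and using (8), we get $N\le C\rho$.

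For the lower bound, let $p\le h\le k$ and $\xi_h=(1+\gamma/h)e^{-\gamma E_h/h}-1$. Then
$$\mathbb E(W_k\mid E_h)=\xi_h\sum_{j\le h}\Delta f(j)s_{j,k}.$$
Let $\xi_h'$ be built from an independent copy $E_h'$. The event $\{E_h\le p,\ E_h'\ge2p\}$ has probability at least $e^{-2p}/2$, and on it $\xi_h-\xi_h'\ge cp/h$. Thus $\|\xi_h\|_p\ge cp/h$, and Lemma 1(a) gives $\mu\le CN$.

Next, (5) and Lemma 1(a,b) give
$$CN\ge p^\gamma\|W_p\|_p\ge p^\gamma f(p)\|S_{1,p}\|_p-CB_p\ge cf(p)p^\gamma-C\mu .$$
So $f(p)p^\gamma\le CN$. Finally, (8) gives $\|\Lambda_{p,k}\|_p\ge c\sqrt{p\Sigma}-CB_p$. Choosing $M=M(\gamma)$ large in (10), we obtain $\sqrt{p\Sigma}\le CN$. Hence $\rho\le CN$.

For integers $p\le p'\le\min(2p,k)$ we have $f(p')p'^\gamma\le2^\gamma(f(p)p^\gamma+B_{p'})$ and $B_{p'}\le2\mu$. Therefore $r_k(p')\le Cr_k(p)$. For $p\ge k$,
$$cf(k)\le\|W_k\|_k\le\|W_k\|_p\le f(k)\asymp r_k(k).$$
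Monotonicity of the norms extends both assertions to all real $p\ge1$. ∎

**Proof of Corollary 1:** (a) Markov's inequality gives $q_k(x)\le e\|W_k\|_x$ for $x\ge1$. By the Paley–Zygmund inequality and Theorem 1, there is $x_0\ge1$ such that, for all $p\ge1$,
$$\mathbb P\big(|W_k|\ge\tfrac12\|W_k\|_p\big)\ge\tfrac14\big(\|W_k\|_p/\|W_k\|_{2p}\big)^{2p}\ge2e^{-x_0p}.$$
Taking $p=x/x_0$ gives $q_k(x)\ge\frac12\|W_k\|_{x/x_0}\ge cr_k(x)$.

(b) We first write $\pm W_k=\Phi(V)$, where the vector $V$ has a log-concave density and
$$\Phi((1-\theta)v+\theta w)\ge(1-\theta)\Phi(v)+\theta\Phi(w)-\theta(D(v)+D(w)),\qquad0<\theta<1,\tag{11}$$
for a continuous $D\ge0$ with $\|D(V)\|_x\le Cr_k(x)$.

For the minus sign take $V=(E_1,\dots,E_k)$. Then $\Phi$ is concave and $D=0$.

For the plus sign take $V_j=S_{j,k}^{1/\gamma}$. This vector is uniform on $\{0\le v_1\le\dots\le v_k\le1\}$, and $\Phi(v)=\sum\Delta f(j)(v_j^\gamma-s_{j,k})$. If $\gamma\le1$, again $D=0$. If $\gamma>1$, then for $y,z\ge0$,
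$$(1-\theta)y^\gamma+\theta z^\gamma-((1-\theta)y+\theta z)^\gamma\le\theta\big(z^\gamma-y^\gamma-\gamma y^{\gamma-1}(z-y)\big)\le C\theta\,(y^{\gamma/2}-z^{\gamma/2})^2 .$$
The first step uses the tangent at $y$. For the second, homogeneity reduces the claim to $y+z=1$, where the ratio of the two sides extends continuously to $y=z$. So (11) holds with
$$D(v)=C\sum_{j\le k}\Delta f(j)\big(v_j^{\gamma/2}-(j/k)^{\gamma/2}\big)^2 .$$
If $p=\lceil x\rceil\le k$, Lemma 1 with $\gamma/2$ and $2p$ in place of $\gamma$ and $p$ gives
$$\|D(V)\|_p\le Ck^{-\gamma}\Big(f(p)p^\gamma+p\sum_{p<j\le k}a_j/j\Big)\le Cr_k(p).$$
If $p>k$, use $D\le Cf(k)$.

Now let $R=Cr_k(x)$, with $C$ so large that $D(V)>R$ and $|\Phi(V)|>R$ each have probability at most $e^{-2x}$. The sets
$$\mathcal A=\{\Phi\ge q_k^\pm(x),\ D\le R\},\qquad\mathcal B=\{|\Phi|\le R,\ D\le R\}$$
have probabilities at least $e^{-x}/2$ and $1/2$. For $\theta=2\varepsilon$, the Prékopa–Leindler inequality (Prékopa (1973)) gives
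$$\mathbb P\big(V\in(1-\theta)\mathcal A+\theta\mathcal B\big)\ge\mathbb P(V\in\mathcal A)^{1-\theta}\,\mathbb P(V\in\mathcal B)^\theta\ge\tfrac12e^{-(1-2\varepsilon)x}>e^{-(1-\varepsilon)x}.$$
By (11), $\Phi\ge q_k^\pm(x)-C\varepsilon r_k(x)$ on this set. This proves (b). ∎

**Proof of Proposition 1:** (a) Put $\lambda=e^{\varepsilon x/3}$. It suffices to bound the probability by $C\lambda^2e^{-x}$.

Suppose $K<\lambda$. For fixed $k$, the value $W_{k,n}$ differs from $W_{k,n-1}$ only if $U_n$ has rank at most $k+1$ among $U_1,\dots,U_n$. That event has probability $(k+1)/n$ and is independent of the order statistics at time $n$. The probability that $\pm W_{k,n}>q_k^\pm(x)$ for some admissible $n$ is therefore at most
$$e^{-x}\Big(1+\sum_{N<n<2N}\frac{k+1}n\Big)\le(k+2)e^{-x}.$$
Summing over $k$ gives the bound.

Suppose $K\ge\lambda$. Divide the integer points of the rectangle into at most $\lceil\lambda\rceil^2$ cells $[k_0,k_1]\times[n_0,n_1]$, with $k_1/k_0$ and $n_1/n_0$ at most $1+1/\lambda$. A cell containing a point with $k\le n/2$ satisfies $k_1<n_0$.

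In such a cell, let $l\in[k_0,k_1]$ minimize $l^\gamma q_l^+(x)$. Apply Lemma 2 of the Appendix with $M=3/\varepsilon$ and tolerance $\varepsilon/2$. The variable $H_n$ in that lemma is nonincreasing in $n$. So, outside an event of probability $2e^{-x}$, we have throughout the cell
$$k^\gamma W_{k,n}\le l^\gamma W_{l,n_0}+\varepsilon k^\gamma t_k\le l^\gamma q_l^+(x)+\varepsilon k^\gamma t_k\le k^\gamma\big(q_k^+(x)+\varepsilon t_k\big).$$
For the minus sign, use $q^-$ and compare with time $n_1$. Summing over the cells finishes (a).

(b) Put $\lambda=e^x$. Outside an event of probability $(\lambda+1)m/n\le2e^{-2x}$, none of $U_1,\dots,U_m$ has rank at most $\lambda+1$ among $U_1,\dots,U_n$. If $k<\lambda$, the two statistics then coincide.

If $k\ge\lambda$, apply Lemma 2 to the reversed sample $U_n,\dots,U_1$, with $k_0=k_1=k$, $n_0=n-m$, $n_1=n$, $M=2$ and tolerance $\varepsilon/2$. Outside the event above we have $H_{n_0}=H_{n_1}$, and the result follows. ∎

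## 3 Main Results

We may assume $Y_i=G^{-1}(1-U_i)$. Partial summation in (3) gives
$$W_n^*=\sum_{j=1}^k\Delta f(j)\Big(\frac{Q(U_{j,n})}{Q(U_{k+1,n})}-s_{j,k}\Big).\tag{12}$$
In this section (2) holds with an arbitrary $\gamma>0$, so $W_n^*=W_{k(n),n}$. We begin with convergence in distribution.

**Theorem 2.** *Let $f$ be a weight and $k(n)\to\infty$. If $f(j)/\sqrt j\to\ell\in[0,\infty)$, then*
$$W_n^*\ \xrightarrow{d}\ \mathcal N\Big(0,\frac{\gamma\ell^2}{2(2\gamma+1)^2}\Big).$$
*Conversely, if $k(n+1)/k(n)\to1$ and $W_n^*$ converges in distribution, then $f(j)/\sqrt j$ has a finite limit.*

For the almost sure (a.s.) results we assume
$$k(n)\text{ is nondecreasing},\qquad k(n)\to\infty,\qquad k(n)\le n/2,\qquad k(2n)=O(k(n)).\tag{H}$$
The customary conditions $k(n)\uparrow\infty$ and $k(n)/n\sim\delta_n\downarrow0$ imply (H) for large $n$. Let $I_i=\{n:2^i\le n<2^{i+1}\}$.

**Theorem 3.** *Assume (H). For every weight, the following are equivalent.*

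*(i) $W_n^*$ converges a.s. to a finite random variable.*

*(ii) $W_n^*\to0$ a.s.*

*(iii) There are numbers $p_i\ge1$ with $\sum_ie^{-p_i}<\infty$ and $\max_{n\in I_i}r_{k(n)}(p_i)\to0$.*

Taking $p_i=2\log i$ shows that $r_{k(n)}(L_n)\to0$ is sufficient. For the exact rate we use the condition
$$B_{2k}=O(B_k).\tag{D}$$
It holds for concave weights, since then $a_{2j-1}$ and $a_{2j}$ are at most $2^\gamma a_j$. It also holds if $f$ varies regularly with index $\tau>0$, since then $B_k\sim\frac{\tau}{\tau+\gamma}k^\gamma f(k)$.

**Theorem 4.** *Assume (H) and (D). Then, almost surely,*
$$\limsup_{n\to\infty}\frac{|W_n^*|}{q_{k(n)}(L_n)}=1,\tag{13}$$
*and, for each sign,*
$$\limsup_{n\to\infty}\frac{\pm W_n^*-q^\pm_{k(n)}(L_n)}{r_{k(n)}(L_n)}=0.\tag{14}$$

By Corollary 1(a), the explicit quantity $r_{k(n)}(L_n)$ is thus the exact almost sure order of $W_n^*$.

In the proofs we put $v_k=k^{-2\gamma}\Sigma_{1,k}$. Note that $v_k\le r_k(1)^2$, that $t_k^2=4^{2\gamma}v_{4k}$, and that $k^{2\gamma}v_k$ is nondecreasing. By Theorem 1 and the Paley–Zygmund inequality, a tight subsequence of $(W_k)$ is bounded in every $L^p$.

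**Proof of Theorem 2:** Suppose first that $(v_k)$ is bounded. By (6), $B_h=O(h^{\gamma+1/2})$, so $\max_{h\le k}B_h/h=o(k^\gamma)$. Apply (10) with $p=1$, and let $k\to\infty$ and then $M\to\infty$. This gives
$$\Big\|W_k-\gamma k^{-\gamma}\sum_{h\le k}\frac{B_h}h(1-E_h)\Big\|_1\to0.$$
The linear term has variance $\gamma^2v_k$, and its coefficients tend to zero uniformly. By Lindeberg's theorem, a subsequence of $(W_k)$ converges in distribution if and only if $v_k$ converges along it. The limit is then $\mathcal N(0,\gamma^2\lim v_k)$.

Partial summation in both directions shows that $f(j)/\sqrt j\to\ell$ if and only if $B_h/h^{\gamma+1/2}\to b=\ell/(2\gamma+1)$. In that case $v_k\to b^2/(2\gamma)$, which proves the first assertion.

For the converse, tightness makes $v_{k(n)}$ bounded. Since $k^{2\gamma}v_k$ is monotone and $k(n+1)/k(n)\to1$, the whole sequence $(v_k)$ is bounded. By the first paragraph, $v_{k(n)}$ has a limit $v$. The same monotonicity gives $v_k\to v$. For $k<l$,
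$$B_k^2\le\Sigma_{k,l}\Big/\sum_{h=k}^lh^{-2}\le B_l^2 .$$
Let $k\to\infty$ with $l/k\to\theta>1$, and then let $\theta\downarrow1$. We obtain $B_k^2/k^{2\gamma+1}\to2\gamma v$, so $f(j)/\sqrt j$ converges. ∎

**Proof of Theorem 3:** Under (H), $k(n+1)/k(n)$ is bounded. Hence $r_{k(n)}(1)\to0$ implies $v_k\to0$, and so $t_k\to0$.

*(iii) implies (ii).* By Theorem 1 and the preceding observation, $t_k\to0$. The pairs $(k(n),n)$ with $n\in I_i$ are covered by a bounded number of the rectangles in Proposition 1(a). Apply it with $\varepsilon=1/2$ and $x=2p_i$. By the Borel–Cantelli lemma, a.s. for all large $i$ and all $n\in I_i$,
$$|W_n^*|\le q_{k(n)}(2p_i)+t_{k(n)}\le Cr_{k(n)}(p_i)+t_{k(n)}.$$
The right side tends to zero.

*(i) is equivalent to (ii).* The variable $W_n^*$ is symmetric in $U_1,\dots,U_n$. By the Hewitt–Savage law, a finite a.s. limit is constant. The sequence is then tight, hence bounded in $L^2$. It is also centred, so the constant is zero. The other implication is trivial.

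*(ii) implies (iii).* Put $R_i(x)=\max_{n\in I_i}\|W_{k(n)}\|_x$. From (ii) and uniform integrability, $R_i(x)\to0$ for each fixed $x$. In particular $t_k\to0$. Fix $\delta>0$. We claim that
$$\#\{i:R_i(m)>\delta\}\le e^{2m}\quad\text{for all large integers }m.\tag{15}$$

Suppose the inequality fails for a large $m$. Then the set contains indices $m\le i_1<\dots<i_d$, with $d=\lceil me^m\rceil$ and gaps at least $6m$. Choose $n_l\in I_{i_l}$ attaining the maximum in $R_{i_l}(m)$, and put $n_0=0$. Then $n_{l-1}\le n_le^{-3m}$.

The variables $W^{(n_{l-1})}_{k(n_l),n_l}$, $1\le l\le d$, are independent. By Corollary 1(a), each exceeds $c\delta$ in absolute value with probability at least $e^{-m}$. Proposition 1(b) and $t_k\to0$ now give
$$\mathbb P\Big(\sup_{n\ge2^m}|W_n^*|>c\delta/2\Big)\ge1-(1-e^{-m})^d-3de^{-2m}.$$
The right side tends to one as $m\to\infty$, while (ii) makes the left side tend to zero. This proves (15).

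For large $i$, let $m_i$ be the largest integer $m\le i$ with $R_i(m)\le\delta$. If $m_i=m$, then $i=m$ or $R_i(m+1)>\delta$. So each value $m$ is taken finitely often, and at most $1+e^{2m+2}$ times when $m$ is large. Hence $\sum_ie^{-3m_i}<\infty$. By Theorem 1, $R_i(3m_i)\le C\delta$.

Let $m_i^{(l)}$ be the sequence obtained for $\delta=1/l$. Choose $j_1<j_2<\cdots$ with $\sum_{i\ge j_l}\exp(-3m_i^{(l)})\le2^{-l}$. Then $p_i=3m_i^{(l)}$, for $j_l\le i<j_{l+1}$, satisfies (iii). ∎

**Proof of Theorem 4:** By (D) and (6),
$$\Sigma_{k,4k}\le2B_{4k}^2/k=O\big(B_{\lfloor k/2\rfloor}^2/k\big)=O(\Sigma_{1,k}).$$
Hence $t_{k(n)}=O(r_{k(n)}(L_n))$. Fix $0<\varepsilon<1/8$. The constants in $O(\varepsilon)$ below depend only on $f$ and $\gamma$.

For the upper bound, apply Proposition 1(a) to the rectangles covering $\{(k(n),n):n\in I_i\}$, with $x=(1+3\varepsilon)\log i$. The exceptional probabilities are summable, because $(1-\varepsilon)(1+3\varepsilon)>1$. For large $i$ and $n\in I_i$ we have $(1-4\varepsilon)x\le L_n\le x$. By Corollary 1(b), a.s. for all large $n$ and both signs,
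$$\pm W_n^*\le q^\pm_{k(n)}(L_n)+O(\varepsilon)\,r_{k(n)}(L_n).$$

For the lower bound, let $n_l=(l!)^3$ and prescribe a sign for each $l$. The events
$$\Big\{\pm W^{(n_{l-1})}_{k(n_l),n_l}>q^\pm_{k(n_l)}(\log l)\Big\}$$
are independent and have probabilities $1/l$. Almost surely, infinitely many of them occur. Proposition 1(b) applies with $x=\log l$, and its exceptional probabilities $3/l^2$ are summable. Since $L_{n_l}\sim\log l$, Corollary 1(b) shows that a.s., for infinitely many $l$,
$$\pm W^*_{n_l}\ge q^\pm_{k(n_l)}(L_{n_l})-O(\varepsilon)\,r_{k(n_l)}(L_{n_l}).$$

Let $\varepsilon\downarrow0$ along a sequence. Constant signs give (14). To get (13), choose at each $n_l$ the sign with the larger critical point, and use Corollary 1(a). ∎

## 4 Application to extreme value theory

### 4.1 The general Weibull case

For $F$ in the Weibull domain with index $-\gamma$, put
$$\omega(t)=\sup\Big\{\Big|\frac{Q(uv)}{Q(u)}-v^\gamma\Big|:\ 0<u<\min(t,1),\ 0<v\le1\Big\}.$$
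By regular variation and monotonicity of $Q$, $\omega(t)\to0$ as $t\to0$.

**Corollary 2.** *Let $\epsilon_n=f(k)\,\omega(20(k+L_n)/n)$, where $k=k(n)$. If $\epsilon_n\to0$, Theorems 2 and 3 hold for $F$. If $\epsilon_n=o(r_k(L_n))$, Theorem 4 holds for $F$.*

**Proof:** Let $u=8(k+\log i)2^{-i}$. If $u<1$, Chernoff's bound shows that at most $k$ of $U_1,\dots,U_{2^i}$ lie in $[0,u]$ with probability at most $e^{k-4(k+\log i)}$. This is summable over $k$ and $i$. So a.s., for all large $n$ and all $k<n$, we have $U_{k+1,n}<20(k+L_n)/n$. By (12), $|W_n^*-W_{k(n),n}|\le\epsilon_n$ for these $n$. ∎

Fall et al. (2013) leave open the role of the functions $p(\cdot)$ and $b(\cdot)$ in the Karamata form
$$Q(u)=c_0(1+p(u))u^\gamma\exp\int_u^1b(t)t^{-1}dt .$$
Since $v^{\gamma/2}\log(1/v)$ is bounded on $(0,1]$, we have $\omega(t)\le C\sup_{u\le t}(|p(u)|+|b(u)|)$ for small $t$. Corollary 2 thus gives a sufficient condition in terms of these functions.

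### 4.2 Critical points for power weights

We return to the pure model, with $f(j)=j^\tau$, $\tau>0$ and $\beta=\tau+\gamma$. Constants may now depend on $\tau$ too. For $1\le x\le k$, put
$$\varphi_k(x)=\begin{cases}k^{\tau-1/2}\sqrt x,&\beta>1/2,\\ k^{-\gamma}\sqrt{x\log(ek/x)},&\beta=1/2,\\ k^{-\gamma}x^\beta,&\beta<1/2.\end{cases}$$
Since $B_h\sim(\tau/\beta)h^\beta$, formula (7) gives $r_k(x)\asymp\varphi_k(x)$ for $x\le k$. It also gives $r_k(x)\ge1$ for $x>k$.

Define
$$\kappa_\pm=\frac{\gamma\tau}{\beta}\sqrt{\frac2{2\beta-1}}\quad\text{if }\beta>\tfrac12,\qquad\qquad\kappa_\pm=2\sqrt2\,\gamma\tau\quad\text{if }\beta=\tfrac12 .$$
Let $\psi(u)=u-1-\log u$ for $u>0$, and $\psi(u)=\infty$ otherwise. Let $\mathcal K$ be the set of locally absolutely continuous functions $g$ on $[0,\infty)$ with $g(0)=0$ and $\int_0^\infty\psi(g')\le1$. For $\beta<1/2$, define
$$\kappa_\pm=\sup_{g\in\mathcal K}\big(\pm\Psi(g)\big),\qquad\Psi(g)=\tau\int_0^\infty\big(g(s)^\gamma-s^\gamma\big)s^{\tau-1}ds.\tag{16}$$

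**Proposition 2.** *We have $0<\kappa_\pm<\infty$. If $x\to\infty$ and $k/x\to\infty$, then $q_k^\pm(x)\sim\kappa_\pm\varphi_k(x)$.*

**Corollary 3.** *Assume (H).*

*(a) If $k(n)/L_n\to\infty$, then almost surely*
$$\limsup_{n\to\infty}\frac{W_n^*}{\varphi_{k(n)}(L_n)}=\kappa_+,\qquad\liminf_{n\to\infty}\frac{W_n^*}{\varphi_{k(n)}(L_n)}=-\kappa_- .$$

*(b) $W_n^*$ converges a.s. to a finite limit if and only if $\tau<1/2$ and $k(n)/\lambda_n\to\infty$, where*
$$\lambda_n=\begin{cases}L_n^{1/(1-2\tau)},&\beta>1/2,\\ (L_n\log L_n)^{1/(1-2\tau)},&\beta=1/2,\\ L_n^{1+\tau/\gamma},&\beta<1/2.\end{cases}$$

**Proof of Proposition 2:** Put $p=\lceil x\rceil$.

*The case $\beta\ge1/2$.* In the notation of (10), both $f(p)p^\gamma$ and $\mu$ are $o(\sqrt{p\Sigma})$. So the variance $s^2$ of $\Lambda_{p,k}$ satisfies
$$s^2\sim\gamma^2\Sigma\sim(\gamma\tau/\beta)^2\int_p^kt^{2\beta-2}dt .$$
By (10) and Markov's inequality, $k^\gamma W_k-\Lambda_{p,k}=o(s\sqrt p)$ outside an event of probability $e^{-2p}$.

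The coefficients of $1-E_h$ in (9) are uniformly $o(s/\sqrt p)$. Hence, for every real $u$,
$$p^{-1}\log\mathbb E\exp\big(u\sqrt p\,\Lambda_{p,k}/s\big)\to u^2/2 .$$
The Gärtner–Ellis theorem (Dembo and Zeitouni (1998)) gives $p^{-1}\log\mathbb P(\pm\Lambda_{p,k}>ys\sqrt p)\to-y^2/2$ for $y>0$. Thus $k^\gamma q_k^\pm(x)\sim s\sqrt{2x}$, as asserted.

*The case $\beta<1/2$.* For $g\in\mathcal K$, Jensen's inequality gives $\psi(g(s)/s)\le1/s$. Therefore $|g(s)^\gamma-s^\gamma|\le Cs^{\gamma-1/2}$ for $s\ge1$. As $g$ is increasing, $\Psi$ is bounded on $\mathcal K$. Functions with slope $1\pm\frac12$ on $[0,1]$ and slope $1$ afterwards show that $\kappa_\pm>0$.

Fix integers $M,d\ge1$. Put $u_i=iM/d$ and $\eta=M^{\beta-1/2}+M^\beta d^{-\tau}$. For $z\in[0,\infty)^d$, with $z_0=0$, define
$$\Psi_d(z)=\sum_{i=1}^d(u_i^\tau-u_{i-1}^\tau)z_i^\gamma-\frac{\tau M^\beta}\beta,\qquad\mathcal I_d(z)=\frac Md\sum_{i=1}^d\psi\Big(\frac{z_i-z_{i-1}}{M/d}\Big).$$
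By Jensen's inequality and linear interpolation, $\{\mathcal I_d\le1\}$ is exactly the set of vectors $(g(u_i))_{i\le d}$ with $g\in\mathcal K$.

The part of $\Psi(g)$ beyond $M$ is at most $CM^{\beta-1/2}$ in absolute value. On $[0,M]$, the upper and lower Riemann sums of $\int g^\gamma\,d(s^\tau)$ differ by at most $(M/d)^\tau g(M)^\gamma$. So $\kappa'_\pm=\max\{\pm\Psi_d(z):\mathcal I_d(z)\le1\}$ satisfies $|\kappa_\pm'-\kappa_\pm|\le C\eta$.

We approximate $W_k$ in the same way. Represent $(S_{j,k})_{j\le k}$ in law as $((\Gamma_j/\Gamma_{k+1})^\gamma)_{j\le k}$, where $\Gamma_j$ is the $j$th partial sum of iid unit exponentials. By Lemma 1(a,c),
$$\Big\|k^\gamma\sum_{Mp<j\le k}\Delta f(j)(S_{j,k}-s_{j,k})\Big\|_p\le C\sqrt p\sum_{j>Mp}j^{\beta-3/2}\le CM^{\beta-1/2}p^\beta .$$
By the Markov and Chernoff inequalities, the following hold for large $p$ and $k/p$, outside an event of probability $3e^{-2p}$:

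- the variable inside the norm is at most $CM^{\beta-1/2}p^\beta$ in absolute value;
- $\Gamma_{Mp}\le6Mp$;
- $|\Gamma_{k+1}/k-1|\le(p/k)^{1/4}$.

Also $p^{-\beta}k^\gamma\sum_{j\le Mp}\Delta f(j)s_{j,k}\to\tau M^\beta/\beta$. Apply the Riemann sum bound to the increasing sequence $\Gamma_j$. Outside the same event, for large $p$ and $k/p$,
$$\big|p^{-\beta}k^\gamma W_k-\Psi_d(z^{(p)})\big|\le C\eta,\qquad z^{(p)}=\big(\Gamma_{\lfloor pu_i\rfloor}/p\big)_{i\le d}.$$

By Cramér's theorem and independence of the increments, $z^{(p)}$ satisfies the large deviation principle with speed $p$ and good convex rate function $\mathcal I_d$. On the closed set $\{\pm\Psi_d\ge\kappa'_\pm+\eta\}$, the infimum of $\mathcal I_d$ exceeds $1$. The open set $\{\pm\Psi_d>\kappa_\pm'-\eta\}$ contains a point with $\mathcal I_d<1$, obtained by moving a maximizer slightly towards $(u_i)_{i\le d}$. Consequently,
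$$\limsup\big|p^{-\beta}k^\gamma q_k^\pm(x)-\kappa_\pm\big|\le C\eta .$$
Let $d\to\infty$ and then $M\to\infty$. ∎

**Proof of Corollary 3:** Part (a) follows from (14) and Proposition 2.

For (b), if $\tau\ge1/2$ then $r_k(1)\ge c$, so condition (iii) of Theorem 3 fails. Let $\tau<1/2$. We show that (iii) is equivalent to $r_{k(n)}(L_n)\to0$. One implication was noted after Theorem 3.

Assume (iii). For each large $i$ there is $j\in[i/2,i)$ with $p_j\ge x:=\frac12\log i$, since otherwise $\sum e^{-p_j}$ would diverge. Then $r_{k(2^j)}(x)\to0$, which forces $x\le k(2^j)$ eventually. Since $\tau<1/2$, we have $\varphi_{l}(x)\le C\varphi_k(x)$ whenever $l\ge k\ge x$. Thus, for $n\in I_i$,
$$r_{k(n)}(L_n)\le Cr_{k(n)}(x)\le Cr_{k(2^j)}(x)\to0 .$$

Finally, the formula for $\varphi_k$ shows that $r_{k(n)}(L_n)\to0$ if and only if $k(n)/\lambda_n\to\infty$. When $\beta=1/2$, note that either condition forces $k\ge L_n^{1/(1-2\tau)}$ eventually, so that $\log(ek/L_n)\asymp\log k$. ∎

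By Corollary 2, part (a) holds for any $F$ in the Weibull domain for which $\sqrt{k/L_n}\,\omega(40k/n)\to0$.

### 4.3 Statistical tests

Suppose the pure model is tested at every sample size, with rejection when $|W_n^*|>\theta q_{k(n)}(L_n)$. Under (H) and (D), Theorem 4 shows that a.s. a true model is rejected finitely often if $\theta>1$, and infinitely often if $\theta<1$.

In their tests, Fall et al. (2013) replace $y_0$ by $Y_{n,n}$. In the pure model this turns $W_n^*$ into
$$\widehat W_n=\frac{W_n^*-A_k\zeta_n}{1-\zeta_n},\qquad\zeta_n=(U_{1,n}/U_{k+1,n})^\gamma .$$
Take $f=f_\tau$, and assume (H) and $k/L_n\to\infty$. Then $A_k\sim(\gamma/\beta)k^\tau$. Almost surely, $\limsup nU_{1,n}/L_n=1$ (Robbins and Siegmund (1972)) and $nU_{k+1,n}/k\to1$ (Wellner (1978)). Hence $\zeta_n\to0$ and
$$\limsup_{n\to\infty}\frac{A_k\zeta_n}{k^\tau(L_n/k)^\gamma}=\frac\gamma\beta\quad\text{a.s.}$$
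For $\gamma>1/2$ this term is negligible, and Corollary 3(a) holds for $\widehat W_n$. For $\gamma<1/2$ it dominates, and $\liminf\widehat W_n/(k^\tau(L_n/k)^\gamma)=-\gamma/\beta$ a.s.

## 5 Remarks and Discussion

*The index shift.* Fall et al. (2013) divide by $y_0-Y_{n-k+1,n}$, and the variable analysed in their proof is our $W_{k-1,n}$. Their displayed statistic contains the further term $-f(k)((U_{k+1,n}/U_{k,n})^\gamma-1)$, which is $O_{\mathbb P}(f(k)/k)$. Definition (3) makes the representation (12) exact.

*Condition (K1).* The weight $f(j)=\sqrt j\,(3+\sin\log j)$ is increasing and satisfies (K1). By Theorem 2, $W_n^*$ has no limit law for it when $k(n)\to\infty$ and $k(n+1)/k(n)\to1$. The supermartingale inequality in the earlier proof requires $W_k\ge0$, whereas $W_k$ is centred.

In fact any finite a.s. limit of $W_k$ is zero. By Theorem 1 it would be an $L^1$ limit, and by (5) its conditional expectation given $E_1,\dots,E_p$ would vanish for every $p$.

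*Asymmetry.* The two constants in (16) can differ. Take $g'=1+1/\delta$ on $[0,\delta]$ and $g'=1$ afterwards. Letting $\delta\downarrow0$ gives $\kappa_+\ge\gamma/\beta$. On the other hand, splitting the integral at $1$ gives $\kappa_-\le\tau/\beta+C\tau/(1-2\beta)$, with $C$ depending only on $\gamma$. So $\kappa_-<\kappa_+$ for fixed $\gamma<1/2$ and small $\tau$.

*Open points.* We have no closed form for (16), and we have not determined the exact rate without (D). The bias condition in Corollary 2 is only shown to be sufficient.

## 6 Appendix

### 6.1 Moment estimation

**Lemma 1.** *Let $1\le j\le k$ and $p\ge1$. With constants depending only on $\gamma$:*

*(a) $k^\gamma s_{j,k}=\frac{\Gamma(j+\gamma)}{\Gamma(j)}(1+O(1/k))=j^\gamma(1+O(1/j))$, and $k^\gamma s_{j,k}\asymp j^\gamma$.*

*(b) $\|k^\gamma S_{j,k}\|_p\le C(j+p)^\gamma$ and $\|S_{1,k}\|_k\ge c$.*

*(c) If $p\le2j$, then*
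$$\|k^\gamma S_{j,k}-j^\gamma(1+\gamma Z_{j,k})\|_p\le Cpj^{\gamma-1},\qquad\|k^\gamma S_{j,k}-j^\gamma\|_p\le Cj^\gamma\sqrt{p/j}.$$

**Proof:** Part (a) follows from Stirling's formula and the identity
$$s_{j,k}=\frac{\Gamma(j+\gamma)\,\Gamma(k+1)}{\Gamma(j)\,\Gamma(k+1+\gamma)}.$$

For (b), the inequality $\log(1+y)\ge y/(1+y)$ gives
$$\mathbb ES_{j,k}^p=\prod_{h=j}^k\Big(1+\frac{\gamma p}h\Big)^{-1}\le\Big(\frac{j+\gamma p}{k+1+\gamma p}\Big)^{\gamma p}.$$
Also $\prod_{h\le k}(1+\gamma k/h)\le(1+\gamma)^kk^k/k!\le(e(1+\gamma))^k$.

For (c), write $k^\gamma S_{j,k}=j^\gamma e^w$, where $w=\gamma Z_{j,k}+O(1/j)$. By (8), $\|w\|_{4p}\le C\sqrt{p/j}$. By (b), $\|e^w\|_{2p}\le C$. Both bounds now follow from $|e^w-1-w|\le w^2(1+e^w)$ and Hölder's inequality. ∎

### 6.2 Oscillation estimation

**Lemma 2.** *Given $M,\varepsilon>0$, there is $\lambda_0=\lambda_0(\gamma,M,\varepsilon)$ with the following property. Let $\lambda\ge\lambda_0$, and let the integers $k_0,k_1,n_0,n_1$ satisfy*
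$$\lambda\le k_0\le k_1<n_0\le n_1,\qquad\max(k_1/k_0,\,n_1/n_0)\le1+1/\lambda .$$
*Put $J=\lfloor\lambda^{1/(3\gamma+3)}\rfloor$ and $H_n=\sum_{j\le J}\Delta f(j)(n_0U_{j,n})^\gamma$. Then there is a random variable $\Xi$ such that, with probability at least $1-\lambda^{-M}$,*
$$\max_{k_0\le k\le k_1,\ n_0\le n\le n_1}\big|k^\gamma W_{k,n}-H_n-\Xi\big|\le\varepsilon\,\Sigma_{1,2k_1}^{1/2}.$$

**Proof:** Put $\sigma=\Sigma_{1,2k_1}^{1/2}$. By (6), $B_h\le2\sigma\sqrt h$ for $h\le k_1$. We fix a large $p\ge2$ depending on $\gamma$ and $M$, and then take $\lambda$ large. Write
$$\nu_n[g]=\sum_{i\le n}\big(g(U_i)-\mathbb Eg(U_i)\big),\qquad\nu_n(u)=\nu_n[\mathbf 1_{[0,u]}],\qquad\alpha_n(j)=\nu_n(j/n)/j .$$

*Step 1: a maximal inequality.* Let $\mathcal G$ be a family of functions with $0\le g\le\bar g$ that is totally ordered pointwise. We only use finite families and indicators of intervals, so the suprema are measurable. Then
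$$\Big\|\max_{n\le N}\sup_{g\in\mathcal G}|\nu_n[g]|\Big\|_p\le C_p\Big(\sqrt{N\,\mathbb E\bar g(U_1)^2}+\sup\bar g\Big).\tag{17}$$
Indeed, Doob's inequality removes the maximum over $n$. For any measure $P$, the ordering gives $\int(g_1-g_2)^2dP\le|\int g_1^2dP-\int g_2^2dP|$. So at most $1+\delta^{-2}$ balls of radius $\delta\|\bar g\|_{L^2(P)}$ cover $\mathcal G$. The uniform entropy inequality (van der Vaart and Wellner (1996), Theorem 2.14.1) then bounds the left side by $C_p\|(\sum_{i\le N}\bar g(U_i)^2)^{1/2}\|_p$. Rosenthal's inequality gives (17).

*Step 2: linearization.* We follow the idea of Bahadur (1966). Consider the event that
$$|\nu_n(u)|\le j^{3/5}\qquad\text{and}\qquad|\nu_n(u)-\nu_n(v)|\le j^{1/3}\tag{18}$$
for all $J\le j\le k_1+1$, all $n_0\le n\le n_1$, and all $u,v\in[0,\min(1,2j/n_0)]$ with $|u-v|\le j^{3/5}/n_0$.

For the first bound, apply (17) directly. For the second, apply it on each of $O(j^{2/5})$ overlapping intervals of length $2j^{3/5}/n_0$. The event fails with probability at most
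$$C_p\sum_{j\ge J}\big(j^{-p/10}+j^{2/5-p/30}\big)\le\lambda^{-M}/2 .$$

On this event, $U_{j,n}\le2j/n_0$ for $J\le j\le k_1+1$. Since $nU_{j,n}-j=-\nu_n(U_{j,n})$, the bounds (18) give
$$nU_{j,n}/j=1-\alpha_n(j)+O(j^{-2/3}),\qquad|\alpha_n(j)|\le j^{-2/5}.$$
With Lemma 1(a), it follows for $J<j\le k$ that
$$k^\gamma\big((U_{j,n}/U_{k+1,n})^\gamma-s_{j,k}\big)=\gamma j^\gamma\big(\alpha_n(k+1)-\alpha_n(j)\big)+O(j^{\gamma-2/3}).$$
Summing over dyadic ranges and using $B_h\le2\sigma\sqrt h$, we get $\sum_{J<j\le k}a_jj^{-2/3}\le C\sigma J^{-1/6}$.

For $j\le J$, use $n_0U_{j,n}\le2J$ and $n_0U_{k+1,n}/k=1+O(\lambda^{-2/5})$. These indices contribute
$$H_n-c_J+O\big(\lambda^{-2/5}J^\gamma f(J)\big),\qquad c_J=\sum_{j\le J}\Delta f(j)\frac{\Gamma(j+\gamma)}{\Gamma(j)},$$
to $k^\gamma W_{k,n}$. Since $f(J)\le B_J\le2\sigma\sqrt J$ and $\lambda\ge J^{3\gamma+3}$, this error is also $O(\sigma J^{-1/6})$. Therefore, uniformly in $k$ and $n$,
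$$k^\gamma W_{k,n}=H_n-c_J+\gamma\sum_{J<j\le k}a_j\big(\alpha_n(k+1)-\alpha_n(j)\big)+O(\sigma J^{-1/6}).\tag{19}$$

*Step 3: the linear term is nearly constant.* Let $\phi\ge0$ be bounded and nonincreasing on $[0,\infty)$, and put $\phi_\theta(u)=\phi(\theta u)$. Let $n$ range over $[n_0,n_1]$, and let $\theta$ range over a finite subset of $[\theta_0,\theta_1]=[n_0/(1+2/\lambda),\,n_1]$. Then
$$\Big\|\max_{n,\theta}\big|\nu_n[\phi_\theta]-\nu_{n_0}[\phi_{n_0}]\big|\Big\|_p\le C_p\Big(\Big(\lambda^{-1}\int_0^\infty\phi^2\Big)^{1/2}+\phi(0)\Big).\tag{20}$$
To see this, compare both terms with $\nu_{n_0}[\phi_{\theta_1}]$. The family $\phi_\theta-\phi_{\theta_1}$ is totally ordered, and its envelope $\bar g=\phi_{\theta_0}-\phi_{\theta_1}$ satisfies
$$n_1\mathbb E\bar g(U_1)^2\le n_1\int_0^\infty(\phi_{\theta_0}^2-\phi_{\theta_1}^2)\le C\lambda^{-1}\int_0^\infty\phi^2 .$$
The remaining difference $\nu_n[\phi_{\theta_1}]-\nu_{n_0}[\phi_{\theta_1}]$ has at most $n_0/\lambda$ summands. Two applications of (17) give (20).

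First take $\phi(y)=\sum_{J<j\le k_0}(a_j/j)\mathbf 1\{y\le j\}$ and $\theta=n$. Then $\nu_n[\phi_n]$ equals $\Theta_n:=\sum_{J<j\le k_0}a_j\alpha_n(j)$, and
$$J\phi(0)^2\le\int_0^\infty\phi^2\le\sum_{j,l\le k_0}\frac{a_ja_l}{\max(j,l)}\le\Sigma_{1,k_0}+\frac{B_{k_0}^2}{k_0}\le5\sigma^2 .$$
Hence $\|\max_n|\Theta_n-\Theta_{n_0}|\|_p\le C_p\sigma J^{-1/2}$.

Next take $\phi=\mathbf 1_{[0,k_0]}$ and $\theta=nk_0/j$ with $k_0\le j\le k_1+1$, so that $\nu_n[\phi_\theta]=j\alpha_n(j)$. Let $\Omega$ be the maximum of $|\alpha_n(j)-\alpha_{n_0}(k_0)|$ over these $j$ and $n$. We have $k_0\ge\lambda$, $j/k_0\le1+2/\lambda$ and $\|\alpha_{n_0}(k_0)\|_p\le C_pk_0^{-1/2}$. So (20) gives $\|\Omega\|_p\le C_p(\lambda k_0)^{-1/2}$, and thus $\|B_{k_1}\Omega\|_p\le C_p\sigma\lambda^{-1/2}$.

The sum in (19) equals $(B_{k_0}-B_J)\alpha_{n_0}(k_0)-\Theta_n+O(B_{k_1}\Omega)$. Set
$$\Xi=-c_J+\gamma\big((B_{k_0}-B_J)\alpha_{n_0}(k_0)-\Theta_{n_0}\big).$$
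By Markov's inequality, $\max_n|\Theta_n-\Theta_{n_0}|+B_{k_1}\Omega\le\sigma J^{-1/6}$ outside an event of probability $C_pJ^{-p/3}\le\lambda^{-M}/2$. Outside the two exceptional events, the total error is at most $C\sigma J^{-1/6}\le\varepsilon\sigma$. ∎
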